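\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\FedAWE}{\texttt{FedAWE}}

\title{A Short Convergence Proof for \FedAWE{} under\\ Heterogeneous and Non-stationary Client Unavailability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clients in federated learning come and go with unknown, time-varying probabilities. Xiang, Ioannidis, Yeh, Joe-Wong and Su showed that their algorithm \FedAWE{} nevertheless converges on non-convex objectives. Their proof follows an auxiliary model for every client, sums over the possible times of its last appearance, and expands products of random mixing matrices. We give a short, self-contained proof that takes none of these steps. Its core is a Hardy-type inequality for the lengths of a client's absences, which comes from $k^2\le 2(1+\dots+k)$. This inequality bounds every error by a multiple of one scalar. We recover the theorem in full, with a smaller noise term and a wider range of learning rates. The argument also extends to dependent availability.
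\end{abstract}

\section{Introduction}

Federated learning trains a shared model on data that stay with the clients \cite{mcmahan}. When some clients are available more often than others, plain averaging favors their objectives \cite{wangji}. The algorithm \FedAWE{} of Xiang et al.\ \cite{awe} corrects this without knowing the availability probabilities. A returning client multiplies its update by the number of rounds since it last took part (\emph{echoing}). The server averages the resulting models and returns the average to the clients that are present (\emph{implicit gossiping}).

The main result of \cite{awe}, Theorem~1 there, bounds the time-averaged squared gradient norm. Its difficulty is dependence. The echo weights are unbounded, and they are correlated both with the gradients they multiply and with the mixing matrices. Appendices E--H of \cite{awe} handle this by expanding the errors term by term. We observe that the gradient at a client's model does not change while the client is absent. If one sums over time \emph{before} taking expectations, the gradient factors out of each absence, and only an inequality between integers remains.

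\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item In Section~\ref{sec:hardy}, we state an inequality that controls the echo weights together with any quantity that is frozen during absences.
\item In Section~\ref{sec:analysis}, we deduce a convergence bound that implies Theorem~1 and Corollary~1 of \cite{awe}. It removes from their noise term the ratio of the largest to the smallest availability probability. The complete proof is in Appendices~\ref{app:lemmas} and~\ref{app:main}, and it invokes no result of \cite{awe} or of any other paper.
\item In Appendix~\ref{app:extra}, we extend the bound to availability that is dependent across clients and rounds and whose probabilities may vanish.
\end{itemize}

\section{Related Work}

\noindent\textbf{Unknown client availability.}
Gu et al.\ \cite{gu} store the latest update of each client. Wang and Ji \cite{wangji} estimate aggregation weights from the gaps between appearances. Implicit gossiping is developed in \cite{pbc}, and \cite{awe} combines it with echoing. The 73-page journal version \cite{swe} of \cite{awe} adds a moving average at the server and permits zero probabilities, but keeps independence. We know of no analysis of \FedAWE{} besides these two. Table~\ref{tab:compare} compares our proof with that of \cite{awe}; our account of \cite{swe} rests on its model and algorithm, not on its proofs.

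\medskip\noindent\textbf{Proof techniques.}
Several of our ingredients are borrowed. The averaged auxiliary sequence and its recursion are due to \cite{awe}, in the spirit of perturbed iterate analysis \cite{mania}. The descent lemma is the usual one for biased stochastic gradients \cite{ghadimi,ajalloeian}. Bounding norms of whole sequences by one another and closing the loop is the small-gain method, used in decentralized optimization by Nedi\'c et al.\ \cite{nedic}. Consensus errors are treated by contraction recursions in \cite{koloskova,alghunaim}, and averaging matrices are treated as projections in \cite{boyd}. General theorems on decentralized SGD such as \cite{koloskova} do not apply directly, because echoed gradients are conditionally biased and depend on the mixing matrix.

What we add is Lemma~\ref{lem:echo} and the reduction of the analysis to it. That lemma is a weighted, second-order counterpart of the counting identity in \cite[Proposition~1]{awe}. It closes with the same Cauchy--Schwarz step as the classical proof of Hardy's inequality \cite{hlp}.

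\begin{table}[t]
\centering\small
\caption{The ingredients of the proof in \cite{awe} and their replacements.}
\label{tab:compare}
\begin{tabular}{p{0.54\textwidth}p{0.38\textwidth}}
\toprule
\textbf{In \cite{awe}} & \textbf{Here}\\
\midrule
Moments of non-homogeneous geometric variables; re-indexed sums over the last active round & One counting inequality (Lemma~\ref{lem:echo})\\
\midrule
Dynamics and consensus error of $m$ auxiliary models & Not needed\\
\midrule
Products of mixing matrices; three families of double sums & One triangle inequality (Lemma~\ref{lem:consensus})\\
\midrule
Conductance and Cheeger's inequality & A variance identity (Lemma~\ref{lem:consensus})\\
\midrule
Unrolled recursion for the local steps & One self-bounding step (Lemma~\ref{lem:local})\\
\midrule
A descent lemma split into eight terms & The generic one (Lemma~\ref{lem:descent})\\
\bottomrule
\end{tabular}
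\end{table}

\section{Problem Formulation}

The setting is that of \cite{awe}. A server and $m\ge2$ clients seek to minimize
\[
F(x)=\frac1m\sum_{i=1}^m F_i(x),\qquad F_i(x)=\E_{\xi\sim\mathcal D_i}[\ell_i(x;\xi)],\qquad x\in\mathbb R^d,
\]
where $F^\star=\inf F>-\infty$. Let $\A^t$ be the set of clients that are active in round $t$, and let $\F^t$ be generated by all randomness before round $t$.

\begin{assumption}\label{as:avail}
The events $\{i\in\A^t\}$, $i\in[m]$, are independent of one another and of $\F^t$. Their probabilities satisfy $p_i^t\ge\delta>0$.
\end{assumption}

Let $\tau_i(t)$ be the last round before $t$ in which client $i$ was active, or $-1$ if there is none. Define the \emph{age} and the \emph{echo weight} by
\[
a_i^t=t-\tau_i(t),\qquad w_i^t=a_i^t\,\mathbf 1\{i\in\A^t\}.
\]

\noindent\textbf{The algorithm.}
All clients start from $x_i^0=x^0$. In round $t$, an active client sets $x_i^{(t,0)}=x_i^t$ and computes
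\[
x_i^{(t,k+1)}=x_i^{(t,k)}-\eta_l\nabla\ell_i(x_i^{(t,k)};\xi_i^{(t,k)})\quad(0\le k<s),\qquad G_i^t=x_i^t-x_i^{(t,s)}.
\]
It reports $x_i^t-\eta_g a_i^tG_i^t$ and receives the mean of all reports as $x_i^{t+1}$. An inactive client keeps its model. We define $G_i^t$ by the same formulas for inactive clients, where it is always multiplied by $w_i^t=0$.

Let $X^t$ and $U^t$ be the $d\times m$ matrices with columns $x_i^t$ and $\eta_gw_i^tG_i^t$. One round is then
\begin{equation}\label{eq:alg}
X^{t+1}=(X^t-U^t)W^t,
\end{equation}
where $W^t$ is the orthogonal projection of $\mathbb R^m$ that replaces the coordinates in $\A^t$ by their mean and leaves the others fixed. As in \cite{awe}, let $\rho=\max_t\lambda_2(\E[(W^t)^2])$, where $\lambda_2$ is the second largest eigenvalue. Equivalently, $\rho$ is the least number such that
\begin{equation}\label{eq:rho}
\E\|W^tv\|^2\le\rho\|v\|^2\qquad\text{for all $t$ and all }v\perp(1,\dots,1).
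\end{equation}

\section{Echoing Obeys a Hardy-Type Inequality}\label{sec:hardy}

Fix the number of rounds $T\ge1$. We measure every array $u=(u_i^t)$ of random scalars or vectors in the same $L^2$ norm,
\[
\N{u}=\Big(\frac1{mT}\sum_{t=0}^{T-1}\sum_{i=1}^m\E\|u_i^t\|^2\Big)^{1/2}.
\]
Products of arrays are taken entrywise, and a sequence with no client index is regarded as constant in $i$. The client average $\bar u^t=\frac1m\sum_iu_i^t$ satisfies $\N{\bar u}\le\N u$ by Jensen's inequality.

Call a square-integrable scalar array $u$ \emph{frozen} if $u_i^t$ is $\F^t$-measurable and $u_i^{t+1}=u_i^t$ whenever $i\notin\A^t$. Constants are frozen, and so is a square-integrable array of the form $\phi_i(x_i^t)$.

\begin{lemma}[Echo inequality]\label{lem:echo}
Under Assumption~\ref{as:avail}, every frozen array $u$ satisfies
\[
\N{au}\le\frac2\delta\,\N u\qquad\text{and}\qquad\N{wu}\le\frac2{\sqrt\delta}\,\N u .
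\]
\end{lemma}

Both bounds are read off from the chain $\delta\N{au}^2\le\N{wu}^2\le2\N{au}\,\N u$. The distribution of the age is never computed, and $u$ need not be independent of it.

\section{Convergence Analysis}\label{sec:analysis}

We state three further lemmas and then the convergence bound. Their proofs are in Appendices~\ref{app:lemmas} and~\ref{app:main}.

\subsection{Assumptions}

The remaining assumptions are also those of \cite{awe}.

\begin{assumption}\label{as:smooth}
Every $\nabla F_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:noise}
The samples $\xi_i^{(t,k)}\sim\mathcal D_i$ of round $t$ are independent of one another and of $(\F^t,\A^t)$. For all $i$ and $x$, we have $\E\nabla\ell_i(x;\xi)=\nabla F_i(x)$ and $\E\|\nabla\ell_i(x;\xi)-\nabla F_i(x)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{as:dissim}
For all $x$, we have $\frac1m\sum_i\|\nabla F_i(x)-\nabla F(x)\|^2\le\beta^2\|\nabla F(x)\|^2+\zeta^2$.
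\end{assumption}

Assumptions~\ref{as:avail}--\ref{as:dissim} are in force from now on. Since $a_i^t\le t+1$, gradients grow at most linearly, and the noise has bounded variance, all iterates are square integrable by induction. Every norm below is therefore finite. We write $\E_t$ for expectation given $\F^t$ and $\A^t$, and set
\[
\gamma=\eta_l\eta_gs,\qquad\Delta=F(x^0)-F^\star,\qquad h_i^t=\nabla F_i(x_i^t),\qquad q_i^t=\|h_i^t\|+\frac\sigma{\sqrt s}.
\]
The array $q$ is frozen. Its norm is the scalar that will control all errors.

\subsection{The averaged auxiliary sequence}

Split the local update as $G_i^t=\eta_ls\,(h_i^t+e_i^t+n_i^t)$, where the drift and the noise are
\[
e_i^t=\frac1s\sum_{k<s}\big(\nabla F_i(x_i^{(t,k)})-h_i^t\big),\qquad
n_i^t=\frac1s\sum_{k<s}\big(\nabla\ell_i(x_i^{(t,k)};\xi_i^{(t,k)})-\nabla F_i(x_i^{(t,k)})\big).
\]

\begin{lemma}[Local steps]\label{lem:local}
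We have $\E_tn_i^t=0$ and $\E_t\|n_i^t\|^2\le\sigma^2/s$. If $\eta_lsL\le\frac12$, then
\[
\E_t\|G_i^t\|^2\le(2\eta_ls\,q_i^t)^2\qquad\text{and}\qquad\E_t\|e_i^t\|^2\le(2\eta_lsL\,q_i^t)^2 .
\]
\end{lemma}

Theorem~1 of \cite{awe} concerns the sequence
\begin{equation}\label{eq:z}
\bar z^t=\bar x^t-\frac\gamma m\sum_{i=1}^m(a_i^t-1)h_i^t,\qquad\bar z^0=x^0 .
\end{equation}
This is the average of the models in \cite[Definition~1]{awe}, because $x_i^{\tau_i(t)+1}=x_i^t$.

Mixing preserves the client average, so $\bar x^{t+1}=\bar x^t-\frac\gamma m\sum_iw_i^t(h_i^t+e_i^t+n_i^t)$. Moreover, $(a_i^{t+1}-1)h_i^{t+1}=(a_i^t-w_i^t)h_i^t$: both sides are $0$ for an active client and $a_i^th_i^t$ for an inactive one. Substituting into \eqref{eq:z} gives
\begin{equation}\label{eq:sgd}
\bar z^{t+1}=\bar z^t-\gamma\big(\nabla F(\bar z^t)+b^t+\nu^t\big),
\end{equation}
with bias and noise
\[
b^t=\frac1m\sum_i\big(h_i^t-\nabla F_i(\bar z^t)+w_i^te_i^t\big),\qquad\nu^t=\frac1m\sum_iw_i^tn_i^t .
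\]

\subsection{Main results}

\begin{lemma}[Descent]\label{lem:descent}
If $\gamma L\le\frac12$, then $\displaystyle\N{\nabla F(\bar z)}^2\le\frac{2\Delta}{\gamma T}+\N b^2+2\gamma L\N\nu^2$.
\end{lemma}

To bound the bias we need the consensus error. We take it for the real models, directly from \eqref{eq:alg}.

\begin{lemma}[Consensus]\label{lem:consensus}
We have $\rho\le1-\delta^2<1$ and $\displaystyle\N{x-\bar x}\le\frac{\eta_g\N{wG}}{1-\sqrt\rho}$.
\end{lemma}

The update $U^t$ depends on $W^t$, and gradient noise affects later gradients. An expansion into matrix products has to account for both dependencies. Our proof is a triangle inequality, to which neither matters.

Lemmas~\ref{lem:echo}, \ref{lem:local} and~\ref{lem:consensus} show that the bias has norm at most $\varepsilon\N q$, where
\begin{equation}\label{eq:eps}
\varepsilon=\underbrace{\frac{2\gamma L}\delta}_{\text{absence}}+\underbrace{\frac{4\gamma L}{\sqrt\delta\,(1-\sqrt\rho)}}_{\text{consensus}}+\underbrace{\frac{4\eta_lsL}{\sqrt\delta}}_{\text{local drift}} .
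\end{equation}
The only condition on the learning rates is that this number be small.

\begin{theorem}[Convergence error]\label{thm:main}
Let Assumptions~\ref{as:avail}--\ref{as:dissim} hold, and let $\eta_l,\eta_g>0$ satisfy $\varepsilon\sqrt{1+\beta^2}\le\frac14$. Then, for every $T\ge1$,
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\bar z^t)\|^2\le\mathcal B:=\frac{3\Delta}{\eta_l\eta_gsT}+\frac{11\,\eta_l\eta_gL\sigma^2}{m\delta}+6\varepsilon^2\Big(\zeta^2+\frac{\sigma^2}s\Big).
\]
The real models satisfy $\N{\nabla F(\bar x)}^2\le4\mathcal B$ and $L^2\N{x-\bar x}^2\le\mathcal B$.
\end{theorem}

We now recover the statements of \cite{awe}. Their learning rate condition (11) reads
\begin{equation}\label{eq:lr}
\eta_l\eta_g\le\frac{(1-\sqrt\rho)\,\delta}{80s(L+1)(\sqrt\rho+1)\sqrt{(\beta^2+1)(1+L^2)}},\qquad
\eta_l\le\frac\delta{200sL\sqrt{(\beta^2+1)(1+L^2)}} .
\end{equation}
Let $\delta_{\max}=\max_{i,t}p_i^t$, and let $\lesssim$ hide an absolute constant.

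\begin{corollary}[Theorem 1 of \cite{awe}]\label{cor:source}
Condition \eqref{eq:lr} implies $\varepsilon\sqrt{1+\beta^2}\le\frac14$. Under \eqref{eq:lr} and the convention $\eta_g\ge1$ of \cite{awe},
\begin{equation}\label{eq:source}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\bar z^t)\|^2\lesssim\frac\Delta{\eta_l\eta_gsT}+\frac{\eta_l\eta_gL\sigma^2}m\,\frac{\delta_{\max}}{\delta^2}+\eta_l^2\eta_g^2s^2L^2\,\frac{\sigma^2+\zeta^2}{\delta^2(1-\sqrt\rho)^2}.
\end{equation}
The same bound holds with $\bar x^t$ in place of $\bar z^t$.
\end{corollary}

In \cite{awe}, the convention $\eta_g\ge1$ appears in the last line of the proof rather than in the statement. Without it \eqref{eq:source} is false, as Example~\ref{ex:eta} in Appendix~\ref{app:extra} shows. Theorem~\ref{thm:main} covers every $\eta_g>0$, and the next corollary does not need the convention either.

\begin{corollary}[Convergence rate]\label{cor:rate}
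If $\eta_l=1/(\sqrt TsL)$ and $\eta_g=\sqrt{s\delta m}$ satisfy \eqref{eq:lr}, then
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\bar x^t)\|^2\lesssim\frac{L\Delta+\sigma^2}{\sqrt{s\delta mT}}+\frac{m(\sigma^2+s\zeta^2)}T\Big(\frac1\delta+\frac1{(1-\sqrt\rho)^2}\Big).
\]
\end{corollary}

This implies Corollary~1 of \cite{awe}. There, $\sigma^2$ in the leading term carries the extra factor $\delta_{\max}/\delta$, and the last term is $sm(\sigma^2+\zeta^2)/(T\delta(1-\sqrt\rho)^2)$. Linear speedup in $s\delta m$ thus holds however unequal the availability probabilities are.

\section{Conclusion}

The averaged auxiliary sequence of \FedAWE{} performs stochastic gradient descent with a bias that is a small multiple of the local gradients and the noise level. The multiple comes from one counting inequality for echoing, one contraction step for gossiping, and one bound on the local steps. It would be interesting to know whether the echo inequality also shortens the analysis of methods that store stale gradients, since these too are frozen during absences.

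\begin{thebibliography}{99}\small
\bibitem{ajalloeian} A.~Ajalloeian and S.~U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
\bibitem{alghunaim} S.~A. Alghunaim. Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis. arXiv:2608.16271, 2026.
\bibitem{boyd} S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah. Randomized gossip algorithms. \emph{IEEE Transactions on Information Theory}, 52(6), 2006.
\bibitem{ghadimi} S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 23(4), 2013.
\bibitem{gu} X.~Gu, K.~Huang, J.~Zhang, and L.~Huang. Fast federated learning in the presence of arbitrary device unavailability. In \emph{NeurIPS}, 2021.
\bibitem{hlp} G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya. \emph{Inequalities}, Chapter IX. Cambridge University Press, 2nd edition, 1952.
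\bibitem{koloskova} A.~Koloskova, N.~Loizou, S.~Boreiri, M.~Jaggi, and S.~U. Stich. A unified theory of decentralized SGD with changing topology and local updates. In \emph{ICML}, 2020. arXiv:2003.10422.
\bibitem{mania} H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran, and M.~I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. \emph{SIAM Journal on Optimization}, 27(4), 2017.
\bibitem{mcmahan} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. In \emph{AISTATS}, 2017.
\bibitem{nedic} A.~Nedi\'c, A.~Olshevsky, and W.~Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. \emph{SIAM Journal on Optimization}, 27(4), 2017.
\bibitem{wangji} S.~Wang and M.~Ji. A lightweight method for tackling unknown participation statistics in federated averaging. In \emph{ICLR}, 2024.
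\bibitem{awe} M.~Xiang, S.~Ioannidis, E.~Yeh, C.~Joe-Wong, and L.~Su. Efficient federated learning against heterogeneous and non-stationary client unavailability. In \emph{NeurIPS}, 2024. arXiv:2409.17446.
\bibitem{pbc} M.~Xiang, S.~Ioannidis, E.~Yeh, C.~Joe-Wong, and L.~Su. Empowering federated learning with implicit gossiping: Mitigating connection unreliability amidst unknown and arbitrary dynamics. arXiv:2404.10091, 2024.
\bibitem{swe} M.~Xiang, S.~Ioannidis, E.~Yeh, C.~Joe-Wong, and L.~Su. Resilience beyond stationary client unavailability: Unlocking efficient and unbiased federated learning. \emph{Journal of Machine Learning Research}, 27(173):1--73, 2026. arXiv:2609.04763.
\end{thebibliography}

\appendix
\section*{Appendices}

\section{Limitations}

We treat \FedAWE{} only, not the moving-average variant of \cite{swe}. We do not claim that the dependence of $\varepsilon$ on $\delta$ and $\rho$ is optimal.

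\section{Intermediate Results (Lemmas \ref{lem:echo}--\ref{lem:consensus})}\label{app:lemmas}

\begin{proof}[\bf Proof of Lemma~\ref{lem:echo}]
Fix a client $i$ and an outcome. Cut $\{0,\dots,T-1\}$ into blocks, with a cut after each round in which $i$ is active. On a block of length $k$, the value $u_i^t$ is constant and $a_i^t$ runs through $1,\dots,k$. The weight $w_i^t$ is zero, except that it may equal $k$ in the last round. Since $k^2\le2(1+\dots+k)$,
\[
\sum_{t<T}(w_i^tu_i^t)^2\le2\sum_{t<T}a_i^t(u_i^t)^2 .
\]
Average over clients, take expectations, and apply the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:hardy}
\N{wu}^2\le2\,\N{au}\,\N u .
\end{equation}
Since $a_i^tu_i^t$ is $\F^t$-measurable, $\E(w_i^tu_i^t)^2=p_i^t\,\E(a_i^tu_i^t)^2$, and so $\delta\N{au}^2\le\N{wu}^2$. Together with \eqref{eq:hardy}, this gives the first bound. Inserting the first bound into \eqref{eq:hardy} gives the second.
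\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:local}]
The summands of $n_i^t$ are martingale differences under $\E_t$. A sum of at most $s$ of them therefore has mean zero and second moment at most $s\sigma^2$, which proves the claims on $n_i^t$.

Let $D=\max_{k\le s}(\E_t\|x_i^{(t,k)}-x_i^t\|^2)^{1/2}$. Each local stochastic gradient is the sum of $h_i^t$, a drift term of root mean square at most $LD$, and one of these martingale differences. By the triangle inequality,
\[
D\le\eta_l\big(s\|h_i^t\|+sLD+\sqrt s\,\sigma\big)\le\eta_ls\,q_i^t+D/2 .
\]
Hence $D\le2\eta_ls\,q_i^t$. Finally, $\E_t\|G_i^t\|^2\le D^2$ and $\E_t\|e_i^t\|^2\le L^2D^2$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:descent}]
Write $g=\nabla F(\bar z^t)$. By \eqref{eq:sgd}, smoothness, and $\gamma L\le\frac12$,
\begin{align*}
F(\bar z^{t+1})-F(\bar z^t)&\le-\gamma\langle g,g+b^t+\nu^t\rangle+\tfrac\gamma2\|g+b^t\|^2+\gamma^2L\|\nu^t\|^2\\
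&=-\tfrac\gamma2\|g\|^2+\tfrac\gamma2\|b^t\|^2-\gamma\langle g,\nu^t\rangle+\gamma^2L\|\nu^t\|^2 .
\end{align*}
The last inner product has mean zero, because $g$ is $\F^t$-measurable and $\E_t\nu^t=0$. Take expectations, sum over $t<T$, use $F(\bar z^T)\ge F^\star$, and divide by $\gamma T/2$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:consensus}]
Let $v\perp(1,\dots,1)$, so that $\sum_{i<j}(v_i-v_j)^2=m\|v\|^2$. Averaging over $\A^t$ lowers $\|v\|^2$ by the sum of squared deviations from the mean on $\A^t$:
\[
\|v\|^2-\|W^tv\|^2=\sum_{i<j,\ i,j\in\A^t}\frac{(v_i-v_j)^2}{|\A^t|}\ge\frac1m\sum_{i<j}\mathbf 1\{i,j\in\A^t\}(v_i-v_j)^2 .
\]
The right side has expectation at least $\delta^2\|v\|^2$. Thus $\rho\le1-\delta^2$.

Let $J$ be the $m\times m$ matrix with all entries $1/m$. The matrix $Y^t=X^t(I-J)$ has columns $x_i^t-\bar x^t$, and we identify it with this array. Since $W^tJ=JW^t=J$, equation \eqref{eq:alg} gives
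\begin{equation}\label{eq:Y}
Y^{t+1}=Y^tW^t-U^t(W^t-J).
\end{equation}
The rows of $Y^t$ are $\F^t$-measurable and sum to zero, so $\E\|Y^tW^t\|_{\rm F}^2\le\rho\,\E\|Y^t\|_{\rm F}^2$ by \eqref{eq:rho}. The matrix $W^t-J$ is an orthogonal projection, so it does not increase norms. As $Y^0=0$, the triangle inequality yields
\[
\N Y\le\N{(Y^{t+1})_t}\le\sqrt\rho\,\N Y+\N U .
\]
Rearrange, and note that $\N U=\eta_g\N{wG}$.
\end{proof}

\section{Convergence Error and Rate (Theorem \ref{thm:main}, Corollaries \ref{cor:source} and \ref{cor:rate})}\label{app:main}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Put $R=\N{\nabla F(\bar z)}$, $Q=\N q$ and $V=\zeta^2+\sigma^2/s$. Since $\varepsilon\le\frac14$, both $\gamma L$ and $\eta_lsL$ are at most $\frac12$, so all the lemmas apply.

\medskip\noindent\textbf{Bounding the noise.}
Given $\F^t$ and $\A^t$, the weights $w_i^t$ are fixed, and the $n_i^t$ are centered and independent across clients. Lemma~\ref{lem:local} and Lemma~\ref{lem:echo} with $u=1$ give
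\[
\N\nu^2\le\frac{\sigma^2}{sm}\N w^2\le\frac{4\sigma^2}{sm\delta}.
\]

\noindent\textbf{Bounding the bias.}
Apply \eqref{eq:z} and Lemmas~\ref{lem:local} and~\ref{lem:consensus}, and then Lemma~\ref{lem:echo} with $u=q$:
\begin{equation}\label{eq:gain}
L\N{\bar x-\bar z}+L\N{x-\bar x}+\N{we}\le\gamma L\N{aq}+\Big(\frac{2\gamma L}{1-\sqrt\rho}+2\eta_lsL\Big)\N{wq}\le\varepsilon Q .
\end{equation}
Since $\|h_i^t-\nabla F_i(\bar z^t)\|\le L\|x_i^t-\bar z^t\|$, it follows that $\N b\le\varepsilon Q$.

\medskip\noindent\textbf{Putting them together.}
Assumption~\ref{as:dissim} says that $\frac1m\sum_i\|\nabla F_i\|^2\le(1+\beta^2)\|\nabla F\|^2+\zeta^2$. Comparing $h_i^t$ with $\nabla F_i(\bar z^t)$ once more and using \eqref{eq:gain}, we get
\[
Q\le\varepsilon Q+\sqrt{(1+\beta^2)R^2+\zeta^2}+\sigma/\sqrt s .
\]
As $\varepsilon\le\frac14$ and $2(4/3)^2\le4$, this gives $Q^2\le4(1+\beta^2)R^2+4V$. The hypothesis on $\varepsilon$ then yields
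\begin{equation}\label{eq:loop}
\varepsilon^2Q^2\le\tfrac14R^2+4\varepsilon^2V .
\end{equation}
Lemma~\ref{lem:descent} now reads
\[
R^2\le\frac{2\Delta}{\gamma T}+\frac14R^2+4\varepsilon^2V+\frac{8\gamma L\sigma^2}{sm\delta},
\]
which implies $R^2\le\mathcal B$.

For the real models, \eqref{eq:loop} gives $\varepsilon^2Q^2\le\frac14\mathcal B+\frac23\mathcal B\le\mathcal B$. By \eqref{eq:gain}, we conclude that $\N{\nabla F(\bar x)}\le R+\varepsilon Q\le2\sqrt{\mathcal B}$ and $L\N{x-\bar x}\le\sqrt{\mathcal B}$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:source}]
Condition \eqref{eq:lr} gives $\gamma L\sqrt{1+\beta^2}\le\delta(1-\sqrt\rho)/80$ and $\eta_lsL\sqrt{1+\beta^2}\le\delta/200$. Hence $\varepsilon\sqrt{1+\beta^2}\le\frac2{80}+\frac4{80}+\frac4{200}<\frac14$. If $\eta_g\ge1$, then $\eta_ls\le\gamma$, so $\varepsilon\le10\gamma L/(\delta(1-\sqrt\rho))$. Insert this and $1/\delta\le\delta_{\max}/\delta^2$ into $\mathcal B$.
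\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:rate}]
Here $\gamma L=\sqrt{s\delta m/T}$ and $\eta_lsL=1/\sqrt T\le\sqrt{sm/T}$. Hence
\[
\varepsilon\le6\sqrt{\frac{sm}T}\Big(\frac1{\sqrt\delta}+\frac1{1-\sqrt\rho}\Big).
\]
Insert these values into the bound $4\mathcal B$.
\end{proof}

\section{Additional Results}\label{app:extra}

Nothing in this appendix is used in the proofs above.

\subsection{Dependent availability and vanishing probabilities}

Xiang et al.\ conjecture in \cite[Section~3]{awe} that independence and positivity of the probabilities are technical conveniences. The following statement confirms this for processes that return and mix within a window. Availability may even depend on past iterates.

\begin{proposition}\label{prop:window}
Replace Assumption~\ref{as:avail} by the following. There are an integer $P\ge1$ and numbers $\delta_P\in(0,1]$ and $\rho_P\in[0,1)$ such that, for all $t$, all $i$ and all $v\perp(1,\dots,1)$, almost surely
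\[
\mathbb P\big(i\in\A^t\cup\dots\cup\A^{t+P-1}\mid\F^t\big)\ge\delta_P,\qquad
\E\big[\|v^\top W^t\cdots W^{t+P-1}\|^2\mid\F^t\big]\le\rho_P\|v\|^2 .
\]
Then Theorem~\ref{thm:main} holds with $\delta$ replaced by $\delta_P/P$ and $1-\sqrt\rho$ replaced by $(1-\sqrt{\rho_P})/P$.
\end{proposition}

\begin{proof}[\bf Proof]
Assumption~\ref{as:avail} entered only through the norm bounds of Lemmas~\ref{lem:echo} and~\ref{lem:consensus}, so it suffices to prove these with the new constants. Terms with a negative time index are read as zero.

Either $a_i^t\le P$, or $t\ge P$ and client $i$ missed the last $P$ rounds. For frozen $u$, therefore,
\[
a_i^t|u_i^t|\le P|u_i^t|+\mathbf 1\{i\notin\A^{t-P}\cup\dots\cup\A^{t-1}\}\,a_i^{t-P}|u_i^{t-P}| .
\]
Taking norms gives $\N{au}\le P\N u+\sqrt{1-\delta_P}\,\N{au}$, and so $\N{au}\le(2P/\delta_P)\N u$. Inequality \eqref{eq:hardy} holds for any availability process, and it gives $\N{wu}\le2\sqrt{P/\delta_P}\,\N u$.

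Applying \eqref{eq:Y} $P$ times gives
\[
\|Y^t\|_{\rm F}\le\|Y^{t-P}W^{t-P}\cdots W^{t-1}\|_{\rm F}+\sum_{j=1}^P\|U^{t-j}\|_{\rm F}.
\]
Hence $\N Y\le\sqrt{\rho_P}\,\N Y+P\N U$, as required.
\end{proof}

The mixing hypothesis does not follow from the return hypothesis. If exactly one client is active in each round, then $W^t=I$ and the clients never exchange information.

\subsection{The convention on the global learning rate}

\begin{example}\label{ex:eta}
Take $m=s=2$, $d=1$, exact gradients and full availability, so that $\sigma=\rho=0$ and $\delta=1$. Let $F_1(x)=x^2/2+x$ and $F_2(x)=-x$. Then $F(x)=x^2/4$, and the assumptions hold with $L=1$ and $\beta^2=\zeta^2=2$. The rates $\eta_l=10^{-3}$ and $\eta_g=T^{-1/2}$ satisfy \eqref{eq:lr}.

From a common point $x$, the two local updates are $\eta_l(2-\eta_l)(x+1)$ and $-2\eta_l$. They cancel at $x^0=\eta_l/(2-\eta_l)$. Started there, the algorithm has $\bar z^t=x^0$ for all $t$. The left side of \eqref{eq:source} is then the positive constant $(x^0)^2/4$, while the right side tends to $0$ as $T\to\infty$. Thus \eqref{eq:source} requires a lower bound on $\eta_g$.
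\end{example}

\end{document}
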